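# The Exact Minimax Uniform Error for Non-Stationary Heavy Tailed Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the whole coefficient curve of a time-varying autoregression whose innovations have tail index $\alpha\in(0,2)$. The local self-weighted least absolute deviation estimator of Akashi, Fokianos and Hirukawa is asymptotically normal at a single time point, with an error of larger order than $T^{-1/3}$. For curves of Hölder smoothness $s$, we show that the minimax error in the uniform norm is $T^{-s/(\alpha s+1)+o(1)}$. We determine it exactly to first order, including the constant, for every autoregressive order and every $s>0$. The constant is governed by the Chernoff information in the cluster of observations that follows one large shock. It is attained, up to an arbitrarily small factor, by a self-weighted estimator which uses neither the innovation density nor its tail index. We also obtain simultaneous confidence bands of asymptotically minimal width, and bands of optimal order with guaranteed coverage at every sample size.

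**AMS Subject Classification:** Primary 62G08; secondary 62M10, 62C20, 62G15

**Keywords:** heavy tails, local stationarity, exact minimax constant, Chernoff information, simultaneous confidence bands.

## 1 Introduction

Time-varying autoregressive (tvAR) models describe series whose dynamics drift slowly. The usual questions about them concern the coefficient curve as a whole: whether it is constant, where it changes sign, and whether a fitted peak is real. Answering these questions requires control of the estimation error at all times simultaneously.

Akashi, Fokianos and Hirukawa (2022), hereafter AFH, developed pointwise inference for tvAR models with infinite variance. Their Theorem 1 gives a $\sqrt{Th}$ normal limit for a locally self-weighted estimator. It requires $Th^3\to0$ and further bandwidth conditions that involve the tail index. They leave open both uniform convergence and the optimal choice of weights.

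Their weights suppress large regressors, which are the most informative ones. We keep those regressors and find the smallest possible uniform error.

### 1.1 Related work

For stationary heavy tailed autoregressions, Davis and Resnick (1985) described the clusters generated by large innovations. Davis, Knight and Liu (1992) used this description to show that M-estimators converge at rate $T^{1/\alpha}$, up to a slowly varying factor. Ling (2005) introduced self-weighting, which gives up this rate in exchange for a normal limit. AFH carried that idea over to the locally stationary setting of Dahlhaus (1997).

Under moment conditions, the pointwise minimax rate for tvAR coefficients is $T^{-s/(2s+1)}$; see Moulines, Priouret and Roueff (2005). Simultaneous bands are given by Karmakar, Richter and Wu (2022), and uniform Bahadur representations for quantile fits by Gao, Liu and Peng (2026). Both works need finite moments. Gruber and Jirak (2022) obtain faster pointwise rates, of the same algebraic form as ours, for tvAR(1) models with positive innovations. There the gain comes from the endpoint of the innovation law.

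Exact constants in the uniform norm go back to Korostelev (1993) and Donoho (1994) for Gaussian models, and to Korostelev and Nussbaum (1999) for densities. We follow their reduction to many separated bumps and an extremal problem. The role of the information of Chernoff (1952) in large deviation minimax theory is developed by Puhalskii and Spokoiny (1998). Estimators built from pairwise tests go back to Huber (1968), Le Cam (1973) and Birgé (1983). Confidence sets from residual signs appear in Dümbgen and Johns (2004), Dümbgen (2007) and Coudin and Dufour (2009). We know of no earlier exact constant for a heavy tailed tvAR model.

### 1.2 Contribution and outline

Section 2 introduces the model. Its main result, Proposition 1, expands the Hellinger transform of two nearby autoregressions in terms of a cluster information.

Section 3 treats estimation. Theorem 1 uses only the innovation assumptions of AFH. It gives a simultaneous band with finite-sample coverage, whose width for Lipschitz curves is $T^{-1/(\alpha+1)+o(1)}=o(T^{-1/3})$. Theorem 2 is the main result. Under a tail balance condition and a condition weaker than finite Fisher information, it gives the exact minimax error and attains it without knowledge of the innovation law. Section 4 evaluates the constant in examples, and the Appendix contains the proofs.

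**Notation.** We write $\|\cdot\|$ for the maximum norm on $\mathbb R^p$ and its operator norm, and $\|\phi\|_\infty=\sup_v\|\phi(v)\|$. For $s>0$, put $\underline s=\lceil s\rceil-1$ and
$$[\phi]_s=\sup_{v\ne v'}\frac{\|\phi^{(\underline s)}(v)-\phi^{(\underline s)}(v')\|}{|v-v'|^{s-\underline s}}.$$
Further, $\iota=(1,0,\dots,0)^\top$, $\mathbb I$ is the indicator function, and $C$ is a constant that may change from line to line.

## 2 Local approximation of tvAR($p$) likelihoods with heavy-tailed innovations

We observe $Y_{1-p},\dots,Y_T$ from the causal solution of
$$Y_t=\beta(t/T)^\top X_{t-1}+\epsilon_t,\qquad X_{t-1}=(Y_{t-1},\dots,Y_{t-p})^\top,\tag{1}$$
where $\beta(u)=\beta(0)$ for $u<0$. Let $A(b)$ be the companion matrix with first row $b^\top$. Let $\mathcal S$ be the open set of $b$ for which its spectral radius is less than one. Fix $s,L>0$ and a compact set $\Theta\subset\mathcal S$, and define
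$$\Sigma=\{\gamma:[0,1]\to\mathbb R^p:\ [\gamma]_s\le L\},\qquad \mathcal B=\{\beta\in\Sigma:\ \beta([0,1])\subset\Theta\}.$$

**Assumption 1.** (i) The $\epsilon_t$ are i.i.d., and $\bar F(x)=P(|\epsilon_1|>x)$ is regularly varying with index $-\alpha$, where $\alpha\in(0,2)$. (ii) $\epsilon_1$ has median zero and a Lipschitz density $f$ with $f(0)>0$.

This is implied by Assumptions 1 and 5(i) of AFH. For $\lambda\in(0,1)$, put
$$\rho_\lambda(x)=\int f(y)^{1-\lambda}f(y-x)^\lambda\,dy .$$

**Assumption 2.** (i) $P(\epsilon_1>x)/\bar F(x)\to q\in[0,1]$ as $x\to\infty$. (ii) $1-\rho_{1/2}(x)\le C|x|^{\alpha'}$ for some $\alpha'>\alpha$.

Part (ii) holds with $\alpha'=2$ if $f$ has finite Fisher information. Student laws with fewer than two degrees of freedom satisfy both assumptions.

Define $h=h_T\in(0,1)$ and $r=r_T$ by
$$Th\,\bar F\big(1/(Lh^s)\big)=\log(1/h),\qquad r=Lh^s.\tag{2}$$
The solution is unique by monotonicity, and $r_T=T^{-s/(\alpha s+1)+o(1)}$. If $x^\alpha\bar F(x)$ has a positive finite limit, then $r_T\asymp(\log T/T)^{s/(\alpha s+1)}$. Put
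$$N=\log(1/h)\sim\frac{\log T}{\alpha s+1},\qquad n=\frac1{\bar F(1/r)},\qquad m=\lfloor n/N\rfloor .$$
Then $Th=Nn$. Thus a window of length $h$ contains about $N$ innovations of size $1/r$, and about $N^2$ blocks of length $m$. We call a state $x\in\mathbb R^p$ *small* if $\|x\|\le r^{-1/2}$.

Let $\nu(dx)=\alpha\{q\,\mathbb I(x>0)+(1-q)\,\mathbb I(x<0)\}|x|^{-\alpha-1}dx$. For $b\in\mathcal S$ and $d\in\mathbb R^p$, the *cluster information* is
$$I_\lambda(b,d)=\int\Big\{1-\prod_{j=0}^\infty\rho_\lambda\big(x\,d^\top A(b)^j\iota\big)\Big\}\,\nu(dx).\tag{3}$$
A shock of size $x/r$ produces regressors close to $xA(b)^j\iota/r$, $j\ge0$. These are all present or all absent together, so the product lies inside the integral.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Fix $b\in\mathcal S$, $\lambda\in(0,1)$, $K<\infty$ and a positive sequence $\zeta_T\to0$. Let $\|d\|\le K$ and $\|b_t-b\|+\|d_t-d\|\le\zeta_T$ for $1\le t\le m$. Let $g:\mathbb R^p\to\{0,1\}$ be measurable and equal to one on $\{\zeta_T\le r\|x\|\le1/\zeta_T\}$, and put $\Delta_t=r\,g(X_{t-1})\,d_t^\top X_{t-1}$. Let $f_0$ and $f_1$ be the densities of $(Y_1,\dots,Y_m)$, started from the same small state $X_0$, under*
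$$Y_t=b_t^\top X_{t-1}+\epsilon_t\qquad\text{and}\qquad Y_t=b_t^\top X_{t-1}+\Delta_t+\epsilon_t,$$
*respectively. Then, uniformly in $d,(b_t),(d_t),g$ and $X_0$,*
$$\int f_0^{1-\lambda}f_1^\lambda=1-\frac{I_\lambda(b,d)+o(1)}{N}.$$
*The same expansion holds if the integral is restricted to paths on which $X_m$ is small.*

Let $\Phi$ be the set of compactly supported $\phi:\mathbb R\to\mathbb R^p$ with $[\phi]_s\le1$ and $\|\phi\|_\infty=1$. Define
$$\mathcal J(b,\phi)=\sup_{0<\lambda<1}\int I_\lambda(b,\phi(v))\,dv,\qquad \Gamma(b)=\inf_{\phi\in\Phi}\mathcal J(b,\phi),\qquad c(b)=\{2^\alpha\Gamma(b)\}^{-s/(\alpha s+1)}.\tag{4}$$
By Lemma A-2, $c$ is positive, finite and continuous on $\mathcal S$.

## 3 Estimation for tvAR($p$) models

The procedures of this section use only the data, $p$, $s$ and $L$. For a curve $\gamma$, write $e_t(\gamma)=Y_t-\gamma(t/T)^\top X_{t-1}$.

### 3.1 A preliminary band from residual signs

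Let $\mathcal Q$ consist of the cubes $2^i(z+[0,1)^p)$ with $i\in\{0,\dots,T\}$ and $z\in\{-T,\dots,T\}^p$. For an integer interval $J\subset\{1,\dots,T\}$ and $Q\in\mathcal Q$, put $\mathcal T(J,Q)=\{t\in J:X_{t-1}\in Q\}$. With $\Lambda=(p+4)\log(2T+1)$, we say that $\gamma$ *passes* if
$$\Big|\sum_{t\in\mathcal T(J,Q)}\operatorname{sign}e_t(\gamma)\Big|\le\sqrt{2\Lambda|\mathcal T(J,Q)|}\qquad\text{for all }J\text{ and }Q.\tag{5}$$
To keep suprema measurable, fix a sequence that is dense in $\Sigma$ for the uniform norm. Let $\mathcal C$ be the set of its members that pass, and let $\overline{\mathcal C}$ be the closure of $\mathcal C$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *For every $T$ and every $\beta\in\mathcal B$, $P_\beta(\beta\in\overline{\mathcal C})\ge1-1/T$.*
2. *There is $K<\infty$ such that $\inf_{\beta\in\mathcal B}P_\beta\big(\|\gamma-\beta\|_\infty\le Kr_T\text{ for all }\gamma\in\mathcal C\big)\to1$.*

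The coordinatewise envelope of $\mathcal C$ is therefore a simultaneous band of width $O_p(r_T)$. Rejecting a hypothesis about $\beta$ when no curve in $\overline{\mathcal C}$ satisfies it gives a test of level $1/T$ at every sample size.

### 3.2 Local self-weighted estimator

Let $\tilde\beta$ be the first member of $\mathcal C$. Put $\hat\epsilon_t=e_t(\tilde\beta)$ and $\hat F(x)=T^{-1}\#\{t:|\hat\epsilon_t|>x\}$, and define
$$\hat h=\inf\{y\in(0,1]:Ty\hat F(1/(Ly^s))\ge\log(1/y)\},\qquad \hat r=L\hat h^s,\qquad \hat\alpha=\log_2\frac{\hat F(1/\hat r)}{\hat F(2/\hat r)}.$$
Let $\hat q$ be the proportion of positive residuals among those with $|\hat\epsilon_t|>1/\hat r$. Let $\hat f$ be the kernel density estimator based on the residuals, with the triangular kernel and bandwidth $1/\log T$. Set
$$\tau=1/\log\log T,\qquad R=\log(1/\tau).$$

Define $\hat I_\lambda$ by (3) with $(\hat f,\hat\alpha,\hat q)$ in place of $(f,\alpha,q)$, restricting the integral to $|x|>1/R$ and the product to $j\le R$. Define $\hat\Gamma$ and $\hat c$ from $\hat I_\lambda$ and $\hat\alpha$ by (4). For a fixed $\eta>0$, put
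$$\hat\delta(u)=(1+\eta)\,\hat c(\tilde\beta(u))\,\hat r .$$
Quantities that are undefined may be given arbitrary values.

**Proposition 2.** *Under Assumptions 1 and 2, uniformly in $\beta\in\mathcal B$,*
$$\frac{\hat h}{h}\xrightarrow{p}1,\qquad \|\hat f-f\|_\infty=O_p\Big(\frac1{\log T}\Big),\qquad \sup_{u\in[0,1]}\Big|\frac{\hat\delta(u)}{(1+\eta)c(\beta(u))r}-1\Big|\xrightarrow{p}0 .$$

Let $\check h$ be the largest power of two not exceeding $\hat h$, and let $\check r=L\check h^s$. Partition $[0,1]$ into intervals $U_i$ of length $\check h$, and put $W_i=\{u\in[0,1]:\operatorname{dist}(u,U_i)\le R\check h\}$. The self-weights and the local criterion are
$$w_t=\mathbb I\big(R^{-1}\le\check r\|X_{t-1}\|\le R\big),\qquad S_i(\gamma)=\sum_{t/T\in W_i}w_t\log\{\hat f(e_t(\gamma))+\tau\}.\tag{6}$$
For $u\in U_i$, let
$$\mathcal D(u)=\big\{\gamma\in\mathcal C:\ S_i(\gamma)>S_i(\gamma')\text{ for all }\gamma'\in\mathcal C\text{ with }\|\gamma'(u)-\gamma(u)\|>2\hat\delta(u)\big\}.$$
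Two members of $\mathcal D(u)$ differ at $u$ by at most $2\hat\delta(u)$, since otherwise each would have a larger criterion than the other. The estimator $\hat\beta(u)$ is the coordinatewise midrange of $\{\gamma(u):\gamma\in\mathcal D(u)\}$.

### 3.3 Asymptotic inference

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Below, $\beta^*$ ranges over all estimators, including those that use $f$.*

1. *For every $\eta>0$,*
$$\inf_{\beta\in\mathcal B}P_\beta\Big(\|\hat\beta(u)-\beta(u)\|\le\hat\delta(u)\le(1+2\eta)\,c(\beta(u))\,r_T\ \text{ for all }u\in[0,1]\Big)\to1 .$$
2. *Let $b$ be an interior point of $\Theta$, let $U\subset(0,1)$ be a nonempty open interval, and let $0<z<c(b)$. Then*
$$\inf_{\beta^*}\ \sup_{\beta\in\mathcal B:\ \|\beta-b\|_\infty\le c(b)r_T}P_\beta\Big(\sup_{u\in U}\|\beta^*(u)-\beta(u)\|\ge zr_T\Big)\to1 .$$
3. *If $\Theta$ is the closure of its interior and $c^*=\max_{b\in\Theta}c(b)$, then*
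$$\lim_{T\to\infty}\ \inf_{\beta^*}\ \sup_{\beta\in\mathcal B}P_\beta\big(\|\beta^*-\beta\|_\infty\ge zr_T\big)=\begin{cases}1,&z<c^*,\\0,&z>c^*.\end{cases}$$

**Remark 1.** Part 1 gives the simultaneous band $\hat\beta_j(u)\pm\hat\delta(u)$, $j=1,\dots,p$. Apply part 2 to the centre of any band with coverage at least $1-a$ over $\mathcal B$. For some $\beta$ near $b$, its half-width must reach $zr_T$ somewhere in $U$ with probability at least $1-a-o(1)$. So our width cannot be improved beyond the arbitrary factor $1+2\eta$, even locally and even when $f$ is known.

**Remark 2.** For $s=1$, Theorem 1 of AFH gives an error at one point of exact order $(Th)^{-1/2}\gg T^{-1/3}$, where $h$ is their bandwidth. Ours is $T^{-1/(\alpha+1)+o(1)}$ over all of $[0,1]$, endpoints included. The weights (6) also bear on their question about optimal weighting. Minimax accuracy is reached by using only regressors of size about $1/r_T$, which their weight functions suppress.

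**Remark 3.** The smoothness constants $s$ and $L$ are taken as known, and the limits are for a fixed $f$. We do not derive a limit law for $\hat\beta$. The estimator shows that the bound is attainable, and we make no claim about its computational cost or its accuracy in moderate samples.

## 4 Examples

**Example 1 (balanced tails).** Let $q=1/2$. Since $\rho_\lambda(-x)=\rho_{1-\lambda}(x)$, we have $I_\lambda=I_{1-\lambda}$. By concavity, the supremum in (4) is attained at $\lambda=1/2$. Consequently
$$\Gamma(b)=\kappa_{s,\alpha}\min_{\|d\|=1}I_{1/2}(b,d),\qquad \kappa_{s,\alpha}=\inf\int|\varphi(v)|^\alpha dv,$$
where the infimum is over compactly supported scalar $\varphi$ with $[\varphi]_s\le1$ and $\|\varphi\|_\infty=1$. For the lower bound, use homogeneity in $d$ and a coordinate of $\phi$ that reaches modulus one. For the upper bound, take $\phi=\varphi d$ with $d$ a minimizer. If $s\le1$, the extremal function is $(1-|v|^s)_+$, so $\kappa_{s,\alpha}=2\int_0^1(1-v^s)^\alpha dv$.

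**Example 2 (Cauchy innovations).** Let $f$ be the standard Cauchy density, $p=s=1$, and $\Theta=[-b_0,b_0]$ with $0<b_0<1$. Then $\kappa_{1,1}=1$, and (3) shows that $\Gamma$ is smallest at $b=0$. The Fourier transform of $\sqrt f$ is $2\pi^{-1/2}K_0(|\xi|)$, where $K_0$ is the modified Bessel function. Plancherel's identity gives
$$\Gamma(0)=\int_0^\infty\frac{1-\rho_{1/2}(x)}{x^2}\,dx=\frac2\pi\int_0^\infty\xi K_0(\xi)^2d\xi=\frac1\pi .$$
Since $\bar F(x)\sim2/(\pi x)$, the minimax uniform error is
$$c^*r_T\sim\pi\sqrt{\frac{L\log T}{8T}} .$$

## Appendix

Throughout, $T$ is large unless stated otherwise. We use two standard facts. The first is Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6):
$$C^{-1}y^{-2}\bar F(x)\le\bar F(xy)\le Cy^{-\alpha/2}\bar F(x),\qquad x,y\ge1 .$$
The second follows from Taylor's formula and the equivalence of norms on polynomials.

**(H)** On an interval of length at least one, bounds on $\|\phi\|_\infty$ and $[\phi]_s$ imply bounds on all derivatives of order at most $\underline s$, and $\|\phi(v)-\phi(v')\|\le C|v-v'|^{\min(s,1)}$.

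In particular, $\mathcal B$ is equicontinuous. We also note that, for $0<z\le1$,
$$\int\min(f,z)\le2z^{1/2}+\bar F(z^{-1/2})\le Cz^{\alpha/4}.\tag{A-1}$$

### A-1 Auxiliary lemmas

By compactness, there is $j$ with $\|A(b)^j\|\le1/4$ on $\Theta$. By equicontinuity, any product of $j$ consecutive matrices $A(\beta(t/T))$ then has norm at most $1/2$; compare Künsch (1995). Hence there is $\theta\in(0,1)$ such that, for all $\beta\in\mathcal B$,
$$\|X_t\|\le V_t:=C\sum_{j\ge0}\theta^j|\epsilon_{t-j}| .$$

**Lemma A-1.** *Under Assumption 1, there is $c_0>0$ such that, for all finite $J\subset\mathbb Z$ and $x\ge1$,*
$$E\exp\big(c_0\#\{t\in J:V_t>x\}\big)\le\exp\big(C|J|\bar F(x)\big).$$
*In particular, $P(V_t>x)\le C\bar F(x)$.*

*Proof.* We have $V_t\le C'\sup_j\theta^{j/2}|\epsilon_{t-j}|$. So the count is at most the sum over $i\in\mathbb Z$ of the independent variables
$$\xi_i=\#\{t\in J:\ t\ge i,\ C'\theta^{(t-i)/2}|\epsilon_i|>x\}.$$
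Let $t$ be the $k$th element of $J\cap[i,\infty)$, so that $k\le t-i+1$. With $c_0=(\alpha/8)\log(1/\theta)$, Potter's bounds give $P(\xi_i\ge k)\le C\bar F(x)e^{-2c_0(t-i)}$. Therefore
$$Ee^{c_0\xi_i}\le1+C\bar F(x)\sum_{t\in J,\,t\ge i}e^{-c_0(t-i)}.$$
Multiplying over $i$ proves the first claim. The case $|J|=1$ gives the second. ∎

The matrix with columns $A(b)^j\iota$, $0\le j<p$, is triangular with unit diagonal. On a compact subset of $\mathcal S$ there are thus $0<c_1\le1\le C_1$ such that
$$\max_{j<p}|d^\top A(b)^j\iota|\ge c_1\|d\|,\qquad \max_{j<p}\|A(b)^j\iota\|\le C_1.\tag{A-2}$$

**Lemma A-2.** *Suppose that Assumptions 1 and 2 hold.*

1. *$I_\lambda(b,d)$ is continuous in $(b,d)$, positively homogeneous of degree $\alpha$ in $d$, and concave and differentiable in $\lambda$. For $b$ in a compact subset of $\mathcal S$, $I_\lambda(b,d)\le C\|d\|^\alpha$ and $I_{1/2}(b,d)\ge\|d\|^\alpha/C$.*
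2. *If $\phi:\mathbb R\to\mathbb R^p$ is bounded and $[\phi]_s\le M$, where $M>0$, then $\mathcal J(b,\phi)\ge\Gamma(b)\|\phi\|_\infty^{\alpha+1/s}M^{-1/s}$.*
3. *Let $I^{(l)}_\lambda(d)\ge0$ be continuous in $d$, concave in $\lambda$, and zero at $d=0$. Suppose that, for each $\lambda$, it converges to $I_\lambda(b,d)$ uniformly in $\|d\|\le1$. Then $\inf_{\Phi}\sup_\lambda\int I^{(l)}_\lambda(\phi(v))\,dv\to\Gamma(b)$.*
4. *$\Gamma$ is positive, finite and continuous on $\mathcal S$.*

*Proof.* 1. By Hölder's inequality, $\rho_\lambda(x)$ lies in $[0,1]$ and is log-convex in $\lambda$. It is uniformly continuous in $x$, because
$$|\rho_\lambda(x)-\rho_\lambda(x')|\le\|f(\cdot-x)-f(\cdot-x')\|_{L^1}^\lambda .$$
Concavity of $1-\rho_\lambda$ gives $1-\rho_\lambda\le2(1-\rho_{1/2})$. So, for bounded $d$, the integrand in (3) is at most $\min(1,C|x|^{\alpha'})$.

Let $I^{a,j_0}_\lambda$ denote (3) restricted to $a<|x|\le1/a$ and $j<j_0$. For bounded $d$, and $b$ in a compact set with decay rate $\theta$,
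$$0\le I_\lambda-I_\lambda^{a,j_0}\le C\big(a^{\alpha'-\alpha}+a^\alpha+\theta^{j_0\alpha}\big).\tag{A-3}$$
This proves continuity. Homogeneity follows by a change of variable, and the upper bound follows from it. For the lower bound, keep only the factor selected by (A-2), and note that $\rho_{1/2}$ is even and less than one away from zero.

The partial products in (3) are convex in $\lambda$. They are also analytic and bounded by one in the strip $0<\operatorname{Re}\lambda<1$. By Vitali's theorem, the integrand is concave and differentiable in $\lambda$. A finite integral of such functions is again concave and differentiable, by monotone convergence of difference quotients.

2. Suppose that $\phi$ has compact support and $D=\|\phi\|_\infty>0$. Then $v\mapsto\phi((D/M)^{1/s}v)/D$ belongs to $\Phi$, and the claim follows by homogeneity. In general, take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, and put $\phi_l(v)=\chi(v/l)\phi(v)$. By (H) and Leibniz's rule, $[\phi_l]_s\le M+o(1)$. Moreover, $\|\phi_l\|_\infty\to\|\phi\|_\infty$ and $\mathcal J(b,\phi_l)\le\mathcal J(b,\phi)$. Let $l\to\infty$.

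3. A nonnegative concave function $H$ on $(0,1)$ satisfies $\sup H\le(1-2a)^{-1}\sup_{[a,1-a]}H$. Pointwise convergence of such functions is locally uniform, so their suprema converge. Applying this with a fixed $\phi\in\Phi$ bounds the upper limit by $\Gamma(b)$.

For the lower limit, take near-minimizers $\phi_l$, translated so that $\|\phi_l(0)\|=1$. By (H), a subsequence converges locally uniformly to some $\phi$ with $[\phi]_s\le1$ and $\|\phi\|_\infty=1$. Fatou's lemma and part 2 bound the lower limit from below by $\mathcal J(b,\phi)\ge\Gamma(b)$.

4. Positivity and finiteness follow from part 1 and (H). Continuity is part 3 with $I^{(l)}_\lambda=I_\lambda(b_l,\cdot)$ and $b_l\to b$. ∎

### A-2 Proof of Proposition 1

**A marked process.** Let $\xi_t$ be i.i.d. Bernoulli($\lambda$) variables, independent of the innovations, and consider
$$Y_t=b_t^\top X_{t-1}+\xi_t\Delta_t+\epsilon_t .$$
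Given the past, $y=Y_t-b_t^\top X_{t-1}$ has density $(1-\lambda)f(y)+\lambda f(y-\Delta_t)$. Using independent randomization, *mark* time $t$ with probability
$$1-\frac{f(y)^{1-\lambda}f(y-\Delta_t)^\lambda}{(1-\lambda)f(y)+\lambda f(y-\Delta_t)}.$$
Then $\int_Bf_0^{1-\lambda}f_1^\lambda=P(\text{no mark},\,Y\in B)$ for every set $B$ of paths. Given the past, $t$ is unmarked with probability $\rho_\lambda(\Delta_t)$.

The process is an autoregression whose random coefficients are uniformly within $o(1)$ of $b$. Hence, for some $\theta<1$ depending on $b$,
$$\|X_t\|\le C\theta^tr^{-1/2}+C\sum_{j=0}^{t-1}\theta^j|\epsilon_{t-j}|\le C\theta^tr^{-1/2}+V_t.\tag{A-4}$$
By Lemma A-1, $X_m$ fails to be small with probability $O(\bar F(r^{-1/2}))=o(1/N)$. It remains to show that $N\,P(\text{some mark})=I_\lambda(b,d)+o(1)$.

**Marks after one shock.** Fix $a\in(0,1)$ and $j_0$ with $\theta^{j_0}\le a^2$. Call $t$ a *shock* if $r|\epsilon_t|>a$. For $t\le m-j_0$, let $D_t$ be the event that $a<r|\epsilon_t|\le1/a$ and one of $t+1,\dots,t+j_0$ is marked.

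Condition on $r\epsilon_t=x$ in this range. With probability $1-o(1)$, all of $\|X_{t-1}\|,|\epsilon_{t+1}|,\dots,|\epsilon_{t+j_0}|$ are at most $r^{-3/4}$. As long as these bounds hold, we have, for $0\le j<j_0$,
$$rX_{t+j}=xA(b)^j\iota+o(1),\qquad \Delta_{t+j+1}=x\,d^\top A(b)^j\iota+o(1).$$
The second relation is also true when $g(X_{t+j})=0$, because then $r\|X_{t+j}\|<\zeta_T$. Successive conditioning and the uniform continuity of $\rho_\lambda$ give
$$P(D_t\mid r\epsilon_t=x)=1-\prod_{j<j_0}\rho_\lambda\big(x\,d^\top A(b)^j\iota\big)+o(1).$$

The measures $nP(r\epsilon_t\in\cdot)$ converge weakly to $\nu$ on $\{a<|x|\le1/a\}$. The functions of $x$ on the right are equicontinuous as $d$ varies. So $nP(D_t)=I_\lambda^{a,j_0}(b,d)+o(1)$ uniformly. The block contains two or more shocks with probability $O(N^{-2})$. By Bonferroni's inequality,
$$N\,P\Big(\bigcup_tD_t\Big)=I_\lambda^{a,j_0}(b,d)+o(1).$$

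**Other marks.** Consider the event that there are two shocks, or a shock among the last $j_0$ times, or an innovation of modulus greater than $1/(ar)$. Its probability is at most $(a^\alpha+o(1))/N$.

Outside this event and $\bigcup_tD_t$, (A-4) shows that a mark can occur at $t$ only if $r\|X_{t-1}\|\le Ca$. The probability of such a mark is at most
$$C\sum_{t\le m}E\min(r\|X_{t-1}\|,a)^{\alpha'}\le Cr^{\alpha'/2}+Cm\,r^{\alpha'}\int_0^{a/r}y^{\alpha'-1}\bar F(y)\,dy\le\frac{Ca^{\alpha'-\alpha}+o(1)}N .$$
The first inequality uses (A-4) and Lemma A-1. The second is Karamata's theorem, by which the integral is asymptotic to $(a/r)^{\alpha'}\bar F(a/r)/(\alpha'-\alpha)$. The constants $C$ do not depend on $a$. Let $T\to\infty$ and then $a\to0$, and use (A-3). ∎

### A-3 Proof of Theorem 1

**Coverage.** Fix the first point of $J$ and the cube $Q$. The event $X_{t-1}\in Q$ is determined before $\epsilon_t$ is drawn. So the innovations at successive such times are i.i.d., once we append independent copies after the last one.

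Apply Hoeffding's inequality and a union bound over the first point, the cube and the number of terms. For any $T$ and any fixed $z$,
$$\Big|\sum_{t\in\mathcal T(J,Q)}\{\operatorname{sign}(\epsilon_t-z)-E\operatorname{sign}(\epsilon_1-z)\}\Big|\le\sqrt{2\Lambda|\mathcal T(J,Q)|}\quad\text{for all }J,Q,\tag{A-5}$$
except with probability $2T^2(2T+1)^{p+1}e^{-\Lambda}\le1/T$.

For $z=0$, this says that $\beta$ passes. Almost surely no $\epsilon_t$ vanishes, so all curves close enough to $\beta$ have the same residual signs and also pass. This proves part 1.

**A necessary condition for passing.** By Assumption 1(ii),
$$\mu_0=\min\{-E\operatorname{sign}(\epsilon_1-1),\,E\operatorname{sign}(\epsilon_1+1)\}>0 .$$
Suppose that (A-5) holds for $z=\pm1$ and that $\gamma$ passes. Suppose also that $(\gamma-\beta)(t/T)^\top X_{t-1}$ is at least $1$ throughout $\mathcal T(J,Q)$, or at most $-1$ throughout. Comparing (5) with (A-5) gives
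$$|\mathcal T(J,Q)|\le8\Lambda/\mu_0^2.\tag{A-6}$$

**Every window contains many shocks.** Take $c_1,C_1$ from (A-2) for $\Theta$, and put $\kappa=c_1/(12pC_1)$. By (H), choose $c_2>0$ such that $\|\phi\|_\infty\le1$, $[\phi]_s\le2$ and $|v-v'|\le3c_2$ imply $\|\phi(v)-\phi(v')\|\le\kappa$. Let $K_1\ge1$ be a constant to be fixed below, and put $x=1/(K_1r)$ and $K=4K_1/c_1$.

Call $t$ *isolated* if $X_{t-1}$ is small, $x<|\epsilon_t|\le2x$, and $|\epsilon_{t+j}|\le r^{-1/2}$ for $1\le j<p$. Consider an arithmetic progression in $\{1,\dots,T-p\}$ with step $p$ and $l=\lfloor c_2Th/p\rfloor$ terms. By Lemma A-1, at least half of its terms have $X_{t-1}$ small, except with probability $e^{-c_0l/4}$.

The successive terms with $X_{t-1}$ small give independent trials. Each is isolated with probability asymptotic to $(1-2^{-\alpha})K_1^\alpha/n$. By the binomial lower tail bound, the progression contains at least $c_3K_1^\alpha N$ isolated times, except with an additional probability $\exp(-c_3K_1^\alpha N/4)$. Here $c_3>0$ does not depend on $K_1$. There are at most $T$ progressions. So for large $K_1$, with probability tending to one, all of them contain this many isolated times.

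**Width.** Work on these events. Suppose that $\gamma\in\Sigma$ passes and that $D=\|\gamma-\beta\|_\infty>Kr$, the maximum being attained at $u_0$. Put $d=(\gamma-\beta)(u_0)/D$ and $J=\{t:|t/T-u_0|\le3c_2h\}$. The choice of $c_2$, applied to $v\mapsto(\gamma-\beta)(hv)/D$, gives
$$\|(\gamma-\beta)(t/T)/D-d\|\le\kappa\qquad\text{for }t\in J .$$

Choose $j<p$ with $|d^\top A(\beta(u_0))^j\iota|\ge c_1$. Choose a progression whose terms $t$ satisfy $t,t+p\in J$. At its isolated times, $X_{t+j}=\epsilon_tA(\beta(u_0))^j\iota+o(x)$. Hence $|d^\top X_{t+j}|\ge3c_1x/4$ and $\|X_{t+j}\|\le5C_1x/2$.

These points are covered by at most $C_2$ cubes of $\mathcal Q$ with side in $(\kappa x/2,\kappa x]$, where $C_2$ does not depend on $K_1$. One such cube $Q$ contains at least $c_3K_1^\alpha N/C_2$ of the points. For $y\in Q$, the number $d^\top y$ has constant sign, $|d^\top y|\ge c_1x/2$, and $\|y\|\le3C_1x$.

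On $\mathcal T(J,Q)$, therefore, $(\gamma-\beta)(t/T)^\top X_{t-1}$ has constant sign and modulus at least
$$D(c_1x/2-3p\kappa C_1x)=Dc_1x/4\ge1 .$$
Since $N\asymp\Lambda$, this contradicts (A-6) when $K_1$ is large enough. ∎

### A-4 Proof of Proposition 2

By Theorem 1, we may assume that $\|\tilde\beta-\beta\|_\infty\le Kr$. Then $|\hat\epsilon_t-\epsilon_t|\le CrV_{t-1}$.

**Tail quantities.** The expected number of $t$ with $V_{t-1}>r^{-3/2}$ is $o(T/n)$. At all other times, $|\hat\epsilon_t-\epsilon_t|=o(1/r)$. Since $T/n\to\infty$, the law of large numbers for binomial variables gives, for each $y>0$,
$$\frac nT\#\{t:\pm\hat\epsilon_t>y/r\}\xrightarrow{p}\nu\{x:\pm x>y\}.$$
At the point $zh$, the two sides of the inequality defining $\hat h$ are thus $Nz^{1+\alpha s}(1+o_p(1))$ and $N-\log z$. Monotonicity yields $\hat h/h\xrightarrow{p}1$, and then $\hat\alpha\xrightarrow{p}\alpha$ and $\hat q\xrightarrow{p}q$.

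**The density.** Replacing $\hat\epsilon_t$ by $\epsilon_t$ changes $\hat f$ by at most $(\log T)^2T^{-1}\sum_t\min(1,CrV_{t-1})$. The expectation of this bound tends to zero as a power of $T$. For the estimator based on the $\epsilon_t$, the bias is $O(1/\log T)$. Its stochastic error is $O_p(T^{-1/2}\log T)$, by integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality. Hence $\|\hat f-f\|_\infty=O_p(1/\log T)$.

**The constant.** Consider any sequence of realizations with $\hat\alpha\to\alpha$, $\hat q\to q$ and $\|\hat f-f\|_\infty\le(\log T)^{-1/2}$, and let $b_T\to b\in\Theta$. By (A-1),
$$\|\hat f-f\|_{L^1}=2\int(f-\hat f)_+\le C(\log T)^{-\alpha/8}.$$
Also $|\hat\rho_\lambda-\rho_\lambda|\le\|\hat f-f\|_{L^1}^\lambda+\|\hat f-f\|_{L^1}^{1-\lambda}$. For fixed $\lambda$, replacing $\hat\rho_\lambda$ by $\rho_\lambda$ in $\hat I_\lambda$ therefore costs at most $(R+1)R^{\hat\alpha}$ times a negative power of $\log T$, which tends to zero.

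The resulting integrand is at most $\min(1,C|x|^{\alpha'})$, and $\int\min(1,|x|^{\alpha'})\,d|\hat\nu-\nu|\to0$. Together with (A-3), this gives $\hat I_\lambda(b_T,d)\to I_\lambda(b,d)$ uniformly in $\|d\|\le1$. By Lemma A-2(3), $\hat c(b_T)\to c(b)$. Compactness of $\Theta$ and continuity of $c$ complete the proof. ∎

### A-5 Proof of Theorem 2

Part 3 follows from parts 1 and 2 and the continuity of $c$. For those two parts, divide time into consecutive blocks of length $m$. The *starting state* of a block is the value of $X$ just before its first time.

**Proof of part 1.** With probability tending to one, $\check h$ is one of the at most three powers of two in $[h/3,2h]$. By a union bound, we may treat $\check h$ as deterministic. Then $w_t$ is a function of $X_{t-1}$.

Let $\mathcal G_i$ be the set of $\gamma\in\Sigma$ such that $\|\gamma-\beta\|_\infty\le Kr$ and
$$\|\gamma(u)-\beta(u)\|\ge2(1+\eta/2)\,c(\beta(u))\,r\quad\text{for some }u\in U_i.\tag{A-7}$$
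We shall show that, with probability tending to one uniformly in $\beta$,
$$S_i(\gamma)\le S_i(\beta)-1\qquad\text{for all }i\text{ and all }\gamma\in\mathcal G_i.\tag{A-8}$$

This suffices. By Theorem 1, Proposition 2 and the continuity of $S_i$, it implies that every member of $\mathcal C$ close enough to $\beta$ lies in $\mathcal D(u)$ for all $u$. So $\beta(u)$ belongs to the closure of a set with diameter at most $2\hat\delta(u)$ and midrange $\hat\beta(u)$. The upper bound on $\hat\delta$ is contained in Proposition 2.

*Step 1: discretization.* Let $\mathcal E$ be the event that, for every $i$, we have $\sum_{t/T\in W_i}w_t\le R^4N$ and at most $C_3N$ of the blocks meeting $W_i$ have a starting state that is not small. Each window contains $O(RNn)$ times and meets $O(RN^2)$ blocks. Also $\bar F(1/(2R\check r))\le CR^2/n$. Lemma A-1 and a union bound give $P_\beta(\mathcal E)\to1$ uniformly, for large $C_3$.

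For $\gamma\in\mathcal G_i$, the function $v\mapsto(\gamma-\beta)(hv)/r$ is bounded by $K$ and has seminorm at most $2$. By (H), $\mathcal G_i$ therefore has a deterministic $\tau^2r$-net in the uniform norm on $W_i$, with centres in $\mathcal G_i$. The logarithm of its size is at most $CR\,\tau^{-2/\min(s,1)}\log(1/\tau)=o(N)$. For a centre $\gamma$, put
$$\Delta_t=w_t(\gamma-\beta)(t/T)^\top X_{t-1},\qquad Z=\sum_{t/T\in W_i}\log\frac{f(\epsilon_t-\Delta_t)+\tau}{f(\epsilon_t)+\tau}.$$

Suppose that $\mathcal E$ holds and $\|\hat f-f\|_\infty\le\tau^2$. Since $f$ is Lipschitz, every $\gamma'$ within $\tau^2r$ of $\gamma$ on $W_i$ satisfies
$$|S_i(\gamma')-S_i(\beta)-Z|\le C\tau R\sum_{t/T\in W_i} w_t\le C\tau R^5N.$$
It is thus enough to control $P_\beta(Z\ge-z_TN,\ \mathcal E)$ at the centres, where $z_T=C\tau R^5+1/N\to0$.

*Step 2: a supermartingale.* Fix $\lambda\in(0,1)$. Put $f_\tau=f\cdot\{\tau/(f+\tau)\}^\lambda$ and $\mu=\int f_\tau$. By Jensen's inequality and (A-1), $\mu\le C\tau^{\lambda\alpha/4}$, so $\mu R^4\to0$. Define
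$$G_t(y)=(1+\mu)^{-w_t}\Big\{\frac{f(y-\Delta_t)+\tau}{f(y)+\tau}\Big\}^\lambda,\qquad \tilde k_t=fG_t,\qquad k_t(y)=f(y)^{1-\lambda}f(y-\Delta_t)^\lambda .$$
Then $\tilde k_t\le(1+\mu)^{-w_t}(k_t+w_tf_\tau)$. So $\tilde k_t$ and $k_t$ are both sub-probability transition densities, and the products of the $G_t(\epsilon_t)$ form a supermartingale.

Consider a block with a small starting state, with its times numbered $1,\dots,m$. Telescoping, and integrating out the later transitions, gives
$$\int\prod_t\tilde k_t-\int\prod_tk_t\le\mu\sum_t\int w_t\prod_{j<t}k_j .$$
Each integral on the right is at most the probability that $w_t=1$ for the marked process of Section A-2. By (A-4) and Lemma A-1, that probability is at most $CR^2/n$. Hence, given a small starting state,
$$E_\beta\prod_{t\in\text{block}}G_t(\epsilon_t)\le\int\prod_tk_t+o(1/N).\tag{A-9}$$

*Step 3: the exponent.* Call $i$ *interior* if $W_i$ is not cut off by an endpoint of $[0,1]$. Fix $\eta_1>0$ with $1+\eta_1<(1+\eta/2)^{\alpha+1/s}$. We claim that, for all $\beta\in\mathcal B$, interior $i$ and $\gamma\in\mathcal G_i$,
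$$P_\beta(Z\ge-z_TN,\ \mathcal E)\le e^{-(1+\eta_1)N}.\tag{A-10}$$

Suppose that this fails along a sequence $(\beta_T,i_T,\gamma_T)$, and let $u_T$ be a point as in (A-7). By (H), we may pass to a subsequence along which $\beta_T(u_T)\to b$ and $(\gamma_T-\beta_T)(u_T+hv)/r\to\phi(v)$ locally uniformly on $\mathbb R$. The limit satisfies $\|\phi\|_\infty\le K$, $[\phi]_s\le2$ and $\|\phi(0)\|\ge2(1+\eta/2)c(b)$. By Lemma A-2(2) and (4),
$$\mathcal J(b,\phi)\ge(1+\eta/2)^{\alpha+1/s}\,2^\alpha\Gamma(b)\,c(b)^{\alpha+1/s}=(1+\eta/2)^{\alpha+1/s}.$$
Choose $\lambda$ and $v_0<\infty$ such that $I^*:=\int_{-v_0}^{v_0}I_\lambda(b,\phi(v))\,dv>1+\eta_1$.

Consider the blocks inside $\{|t/T-u_T|\le v_0h\}$. Their rescaled positions $v_k$ have spacing $m/(Th)\sim N^{-2}$. By (A-9) and Proposition 1, such a block with a small starting state has conditional expectation at most $e^{-a_k}$, where the deterministic numbers $a_k\ge0$ satisfy $Na_k=I_\lambda(b,\phi(v_k))+o(1)$ uniformly. At all other times we use the bound one. Thus
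$$E_\beta\Big[\prod_{t/T\in W_i}G_t(\epsilon_t)\,\exp\Big\{\sum_ka_k\,\mathbb I(\text{block }k\text{ has a small starting state})\Big\}\Big]\le1 .$$

Since $a_k=O(1/N)$, the sum in the exponent equals $N(I^*+o(1))$ on $\mathcal E$. On the same event, $\prod_tG_t(\epsilon_t)\ge\exp(\lambda Z-\mu R^4N)$. By Markov's inequality, the probability in (A-10) is at most $e^{-N(I^*+o(1))}$. This is a contradiction, and (A-10) follows.

For the $O(R)$ remaining values of $i$, apply the same argument on a half-line, with $\lambda=1/2$. We have $\|\phi(0)\|\ge2\min_\Theta c$. So (H) and Lemma A-2(1) give the bound $e^{-c_4N}$ with a fixed $c_4>0$.

There are $O(e^N)$ interior windows. Summing over windows and centres, the probability that (A-8) fails is at most
$$o(1)+e^{o(N)}\big(e^Ne^{-(1+\eta_1)N}+Re^{-c_4N}\big)\to0 .$$
This proves part 1. ∎

**Proof of part 2.** *Step 1: the alternatives.* Since $z<c(b)$, there is $\phi\in\Phi$ with $\|\phi(0)\|=1$ and $2^\alpha z^{\alpha+1/s}\mathcal J(b,\phi)<1$. Put $\psi(v)=z\phi(z^{-1/s}v)$ and
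$$H(\lambda)=\int I_\lambda(b,2\psi(v))\,dv .$$
Then $[\psi]_s\le1$ and $\sup H<1$. As in Lemma A-2(1), $H$ is concave and differentiable.

Place $M\asymp e^N$ points $u_i$ in $U$ at spacing $v_1h$. For $\sigma\in\{-1,1\}^M$, define
$$\beta_\sigma(u)=b+r\sum_{i=1}^M\sigma_i\,\psi\big((u-u_i)/h\big).$$
Take the constant $v_1$ so large that the gaps between the rescaled supports have length at least $\max\{1,(2\|\psi^{(\underline s)}\|_\infty)^{1/(s-\underline s)}\}$. Then $[\beta_\sigma]_s\le L$ and $\|\beta_\sigma-b\|_\infty=zr$, so $\beta_\sigma\in\mathcal B$. Keeping the bumps inside $U$ ensures that the law of $X_0$ does not depend on $\sigma$.

An estimator with error less than $zr$ at every $u_i$ determines $\sigma$. It suffices to show that this succeeds with vanishing probability under the uniform prior on $\sigma$.

*Step 2: one bump.* Let *segment* $i$ be the union of the blocks that meet the smallest interval supporting the $i$th bump. The segments are disjoint. Fix a small starting state for segment $i$, and let $f_-$ and $f_+$ be the conditional densities of the segment under $\sigma_i=-1$ and $\sigma_i=1$.

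Let $B$ be the event that every block in the segment ends in a small state. Apply the second assertion of Proposition 1, with $g\equiv1$, to the blocks in turn. For each $\lambda$, a Riemann sum gives
$$\mathcal M(\lambda):=\int_Bf_-^{1-\lambda}f_+^\lambda=e^{-N(H(\lambda)+o(1))},$$
uniformly in $i$ and in the starting state.

We now use Chernoff's change of measure. Let $Q_\lambda$ have density $\mathbb I_Bf_-^{1-\lambda}f_+^\lambda/\mathcal M(\lambda)$, and put $Z=\log(f_+/f_-)$. For small $|y|$, we have $E_{Q_\lambda}e^{yZ}=\mathcal M(\lambda+y)/\mathcal M(\lambda)$. The exponential Markov inequality then shows that $Z/N\to-H'(\lambda)$ in $Q_\lambda$-probability, with the same uniformity. Hence
$$\int\min(f_-,f_+)\ge\mathcal M(\lambda)\,E_{Q_\lambda}\min\big(e^{-\lambda Z},e^{(1-\lambda)Z}\big)\ge e^{-N\left(H(\lambda)+\max\{-\lambda H'(\lambda),\,(1-\lambda)H'(\lambda)\}+o(1)\right)}.$$

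The maximum in the exponent can be made arbitrarily small. If $H'$ has a zero, take $\lambda$ equal to it. If $H'>0$ throughout, let $\lambda\uparrow1$, noting that $H'$ is nonincreasing. If $H'<0$ throughout, let $\lambda\downarrow0$. So there is $\eta_2>0$ such that
$$\tfrac12\int\min(f_-,f_+)\ge a_T:=e^{-(1-\eta_2)N}.\tag{A-11}$$

*Step 3: all bumps.* The likelihood is a product in which $\sigma_i$ enters only through the transition densities of segment $i$. The posterior is therefore a product measure. The probability of recovering $\sigma$ is maximized by the rule $\hat\sigma$ that chooses, in each segment, the sign with the larger conditional density.

Condition on the data before segment $i$ and on $\sigma_1,\dots,\sigma_{i-1}$. The sign $\sigma_i$ is still uniform. By (A-11), $\hat\sigma_i\ne\sigma_i$ with conditional probability at least $a_T$ whenever the starting state is small. If $\chi_i$ is the indicator of a small starting state, then
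$$\prod_{i\le k}\mathbb I(\hat\sigma_i=\sigma_i)(1-a_T)^{-\chi_i},\qquad k=1,\dots,M,$$
is a supermartingale with mean at most one. By Lemma A-1 and Markov's inequality, $P(\sum_i\chi_i<M/2)\le C\bar F(r^{-1/2})$. Therefore
$$P(\hat\sigma=\sigma)\le(1-a_T)^{M/2}+C\bar F(r^{-1/2})\to0,$$
because $Ma_T\asymp e^{\eta_2N}\to\infty$. ∎
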